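# Equilibrium Storage Capacity of Vector-Neuron Networks with Short-Range Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place $q$-valued neurons on $\mathbb Z^d$, connect each to a fixed number $z$ of neighbours, and ask how many independent uniform patterns are retained in thermal equilibrium when $q$ is large. For $d\ge3$ and a logarithmic Hebb rule the threshold is $p_*=q^{2-2/z}$, constant included. Below it every pattern has its own Gibbs state, with a fraction at most $q^{-c}$ of errors. At any fixed load above it the error fraction tends to one. No learning rule with couplings $O(\ln q)$ and error fraction $o(1/\ln q)$ has a higher threshold. The ordinary Hebb rule attains the same exponent, and no pair couplings of any size improve on that exponent. With planar wiring and bounded couplings, an arbitrarily weak Gaussian spread of the neuron thresholds destroys the memory in the infinite-volume limit.

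## I. Introduction

A Hopfield network of $N$ binary neurons retains about $0.14N$ random patterns [1], and it uses $N(N-1)/2$ interconnections to do so. Kanter [2] replaced the binary neurons by $q$-valued Potts spins. Kryzhanovsky, Litinskii and Mikaelian [3] described his network and their own optical one in a common language, in which a neuron is a vector in $\mathbb R^q$ and an interconnection is a $q\times q$ Hebb matrix. They traced the large capacity of both networks to the filtering of internal noise by such a matrix. One of their aims was to save wiring, which by their estimate takes up almost the whole area of a neurochip.

These networks arise from the Potts magnet by making its interaction long-range. But if the filtering takes place inside each interconnection, this step may be unnecessary. Can a network with only nearest-neighbour wiring be a thermally stable associative memory, and what is its capacity?

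Diluted Potts networks have been treated by mean-field methods [4]. The rigorous work known to us on spatially extended Hopfield networks lets the interaction range tend to infinity [5]. A sharp threshold over all learning rules was recently proved for fully connected linear memories with Gaussian patterns [6]. The work closest to our question concerns a different system: Murugan et al. [7] estimated, by heuristic counting and simulation, how many structures a mixture of $z$-valent tiles can store. Their estimate corresponds to the exponent $2-2/z$ found below.

We take independent uniform patterns, keep the number $z$ of neighbours fixed, and let the volume tend to infinity before $q$. A pattern is retained if, when imposed on the boundary of a large cube, it persists inside at equilibrium. The critical number of patterns turns out to be
$$p_*=q^{2-2/z}.$$
On the simple cubic lattice this is $q^{5/3}$, with three interconnections per neuron. For fixed $\varepsilon>0$ and large $q$ we prove the following.

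- For $d\ge3$ and suitably low temperature, a logarithmic Hebb rule retains $(1-\varepsilon)p_*$ patterns, and the ordinary Hebb rule retains $q^{-\varepsilon}p_*$. The error fraction is at most $q^{-c}$, also under weak random thresholds. A weak field directed along a heavily distorted copy selects the right pattern (Theorem 1 and its corollary).
- With $(1+\varepsilon)p_*$ patterns, every rule with couplings $O(\ln q)$ has error fraction at least $c/\ln q$, and the logarithmic rule loses the patterns completely. With $q^{\varepsilon}p_*$ patterns, couplings of any size give a constant error fraction (Theorems 2–4).
- With planar wiring, bounded couplings and Gaussian thresholds of any positive variance, the overlap with a pattern becomes independent of the boundary (Theorem 5).

The internal noise acts as a random field, so the role of the dimension agrees with the Imry–Ma argument [8]. The theorems for weak disorder [9], [10] do not apply directly, for three reasons. Changing one pattern symbol can shift the energy by order $\ln q$, which is also the cost of a unit of domain wall. The phases far outnumber the states of a neuron. Finally, near $p_*$ a mosaic of pieces of different patterns costs very little per unit volume.

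**Note.** The idea of transforming the disorder inside a contour is due to Ding and Zhuang [9], and the multiscale estimate follows Fisher, Fröhlich and Spencer [11]. Our label representation is modelled on the random-cluster treatment of the large-$q$ Potts model [12], [13]. Logarithmic weights go back to Bayesian learning rules [14]. Section III-C uses Chow's argument [15]. Section IV adapts the rounding argument of Aizenman and Wehr [16], in the form given by Dario, Harel and Peled [17], and its method is not new.

## II. Lattice Potts neural network

### A. Vector formalism

Let $d\ge2$, and let $\mathcal N=-\mathcal N$ be a finite subset of $\mathbb Z^d\setminus\{0\}$ containing the unit vectors. Put $z=|\mathcal N|$. A *bond* is a pair $e=\{i,j\}$ with $j-i\in\mathcal N$.

The state of neuron $i$ is a basis vector ${\bf e}_{x_i}\in\mathbb R^q$, which we identify with $x_i\in\{1,\dots,q\}$. The pattern symbols $\xi_i^\mu$, $\mu=1,\dots,p$, are independent and uniform. The Hebb matrix of a bond is
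$$T_e=\sum_{\mu=1}^p{\bf e}_{\xi_i^\mu}{\bf e}_{\xi_j^\mu}^{+}.\tag{1}$$
Its entry $(a,a')$ counts the patterns that show $a$ at $i$ and $a'$ at $j$.

A *learning rule* assigns a real $q\times q$ matrix $J_e$ to each bond, as an arbitrary function of all the patterns. The inverse temperature is included in $J_e$, and we write $J_e(x)=J_e(x_i,x_j)$. Fix $b>2/z$. The *Hebb rule* and the *logarithmic rule* are, entry by entry,
$$J_e=T_e\ln(1+q^b),\tag{2}$$
$$J_e=\ln(1+q^bT_e).\tag{3}$$

We also allow random thresholds $s\,g_i(a)$, where $s\ge0$ and the $g_i(a)$ are standard Gaussians, independent of each other and of the patterns. The equilibrium distribution in a cube $\Lambda$, with $x$ fixed outside $\Lambda$, is proportional to
$$\exp\Big(\sum_{e\cap\Lambda\ne\emptyset}J_e(x)+s\sum_{i\in\Lambda}g_i(x_i)\Big).\tag{4}$$
We denote it by $\pi_\Lambda^\mu$ when $x=\xi^\mu$ outside $\Lambda$. The error fraction and the loading parameter are
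$${\rm err}_\Lambda=\frac1{p|\Lambda|}\sum_{\mu=1}^p\sum_{i\in\Lambda}\mathbb E\,\pi_\Lambda^\mu(x_i\ne\xi_i^\mu),\qquad \alpha=\frac p{p_*}.\tag{5}$$

Positive constants $c,C$ may change from line to line. They depend on $d,\mathcal N,b,\varepsilon$ and other fixed parameters, but not on $q$ or $\Lambda$. In Sections II and III, $q$ is large, and $o(1)$ refers to $q\to\infty$ unless stated otherwise.

### B. Label representation

For the rules (2) and (3) it suffices by symmetry to study $\pi_\Lambda^1$. Put
$$\eta=q^{-b},\qquad t=\eta q^{2/z},\qquad \kappa=q^{-1/z^2}.$$
All three are negative powers of $q$. We have
$$\eta\,e^{J_e(x)}=\sum_{\ell_e}\eta^{1-|\ell_e|}\prod_{\nu\in\ell_e}{\bf 1}[x_i=\xi_i^\nu,\ x_j=\xi_j^\nu].$$
Here $\ell_e$ runs over all subsets of $\{1,\dots,p\}$ for rule (2), and over subsets with at most one element for rule (3).

A *labelling* $\ell$ chooses such a set for every bond, with $\ell_e=\{1\}$ for all but finitely many bonds. It is a *$\Lambda$-labelling* if $\ell_e=\{1\}$ whenever $e$ does not touch $\Lambda$. Put
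$$S_i=\bigcup_{e\ni i}\ell_e,\qquad D=\sum_e(1-|\ell_e|),$$
and set $g_i=0$ outside $\Lambda$. In a $\Lambda$-labelling every site outside $\Lambda$ has $1\in S_i$. Hence, up to a constant factor, the partition function is a sum over $\Lambda$-labellings,
$$Z(\xi)=\sum_\ell\eta^{D}\prod_i\sum_{x_i}e^{sg_i(x_i)}\prod_{\nu\in S_i}{\bf 1}[x_i=\xi_i^\nu].\tag{6}$$
Its terms define a joint distribution of $(x,\ell)$ whose $x$-marginal is $\pi_\Lambda^1$.

A site is *pure with label $\nu$* if all its bonds carry exactly $\{\nu\}$. Such a site has $x_i=\xi_i^\nu$, and neighbouring pure sites have the same label. Let $n_0$ be the number of sites with $S_i=\emptyset$. At $s=0$ the weight of a labelling is
$$w(\ell)=\eta^Dq^{n_0}\,{\bf 1}[\text{at every site } i \text{ the patterns in } S_i\text{ agree}].$$

*Free ends.* A free end of a set $F$ of bonds is a pair $(i,e)$ such that $F$ touches $i$, $e\ni i$ and $e\notin F$. Let $\partial F$ be their number. If $F$ is finite and touches $v$ sites, then $\partial F=zv-2|F|$. For a single bond, $\partial F=2z-2$.

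If $F$ is finite and $|F|\ge2$, then $\partial F\ge2z$. To see this, for each of the $z/2$ pairs $\pm u\in\mathcal N$ split the $v\ge3$ sites into maximal progressions of step $u$. Each progression gives two free ends. At most one pair gives a single progression, and in that case some non-parallel unit vector gives $v\ge3$ progressions. So there are at least $z$ progressions in all. Consequently
$$p_*q^{-\partial F/z}=1\ \text{ if }|F|=1,\qquad p_*q^{-\partial F/z}\le\kappa^{\partial F}\ \text{ if }|F|\ge2.\tag{7}$$

A *piece* of a labelling is a connected component of the set of bonds carrying a given label. Exactly one piece is infinite, and its label is 1. Let $B$ be the total number of free ends of all pieces. At site $i$ there are $z|S_i|-\sum_{e\ni i}|\ell_e|$ of them, so
$$\sum_i(|S_i|-1)=(B-2D)/z.\tag{8}$$
The patterns of a non-empty $S_i$ agree at $i$ with probability $q^{1-|S_i|}$. Therefore
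$$\mathbb P(w>0)=q^{(2D-B)/z-n_0},\qquad \mathbb Ew=t^Dq^{-B/z}.\tag{9}$$

*Shapes for the logarithmic rule.* For rule (3) the pieces have no bonds in common. Call a piece *large* if it has at least two bonds, and call the set of large pieces the *shape* of the labelling. All other bonds are *loose*: they are empty or form a piece by themselves.

A *rim site* is a site at which a large piece has a free end. Every other site is either pure or *loose*, meaning that all its bonds are loose. A pure site and a loose site cannot be neighbours.

At each rim site, record which bonds are loose and how the others are grouped into pieces. There are at most $C$ possible records. The rim sites and their records determine the shape. Indeed, each connected component of non-rim sites is entirely pure or entirely loose, and an adjacent record tells which. If there are no rim sites, all bonds carry $\{1\}$.

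Now sum (9) over the labellings with a given shape, allowing $p$ labels for each finite piece. By (7), a loose bond contributes $t+\alpha$. If $\alpha\le C$ and there are $r$ rim sites, we get
$$\sum_{\ell\text{ of the given shape}}\mathbb Ew(\ell)\le(C\kappa)^r(\alpha+t)^{\#\{\text{loose bonds}\}}.\tag{10}$$
This is the origin of the threshold $\alpha=1$.

### C. Contours

For the rest of Section II let $d\ge3$ and $\alpha\le1$. Choose $L=2^{k_0}$ with $\ln^8q\le L<2\ln^8q$, and call the dyadic cubes of side $L$ *blocks*. Two blocks are adjacent if they touch, possibly at a corner. We use the following fact [18, Lemma 2]:

> If a set of blocks and its complement are both connected, and one of them is finite, then the blocks of the set that are adjacent to the complement form a connected set.

A block is *bad* if it contains an impure site. The *halo* of a labelling consists of the blocks within distance 2 of a bad block. A *contour* $\gamma$ is a labelling whose halo $U$ is non-empty and connected. Let $\Gamma$ be its set of impure sites and $n=|\Gamma|$. Then $U$ has at most $(5L)^dn$ sites.

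Fix a site $o\in\Lambda$. We say that $\gamma$ *surrounds* $o$ if $o$ lies in the smallest rectangular box containing $U$. All sums over $\gamma$ below run over such contours.

For a contour, let $\psi(i)$ be the label of $i$ if $i$ is pure, and 1 otherwise. On each dyadic cube of side $2^k$, let $\psi_k$ equal the most frequent value of $\psi$, with ties going to the smallest label. For any label-valued function $\varphi$, let $\xi^\varphi$ be obtained from $\xi$ by exchanging $\xi_i^1$ and $\xi_i^{\varphi(i)}$ at every $i\in\Lambda$. Put $G_i=\max_a|g_i(a)|$.

**Lemma 1.**
$$\pi_\Lambda^1(x_o\ne\xi_o^1)\le\sum_\gamma\min\Big\{1,\ w(\gamma)\,e^{2s\sum_{i\in U}G_i}\,\frac{Z(\xi^{\psi_{k_0}})}{Z(\xi)}\Big\}.$$

*Proof.* Let $\ell$ be a $\Lambda$-labelling in which $o$ is not pure with label 1. Let $\Omega$ be the infinite component of the complement of its halo. All sites of $\Omega$ are pure with label 1, so $o$ lies in a finite component $\Omega'$ of the complement of $\Omega$. The blocks of $\Omega'$ adjacent to its complement belong to the halo. By the fact above they lie in a single component $U$ of the halo.

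Let $V$ be a component of the complement of $U$. The blocks of $U$ adjacent to $V$ form a connected layer, at distance at least 2 from every bad block. So all sites within one block of this layer are pure, with a common label $\nu_V$.

The infinite $V$ is the complement of $\Omega'$ and has $\nu_V=1$. A finite $V$ that contains a site outside $\Lambda$ also has $\nu_V=1$. Indeed, a ray leading from that site away from $\Lambda$ has $\{1\}$ on all its bonds, and it must leave $V$.

Define two labellings.

- $\gamma$ equals $\ell$ on the bonds touching $U$, and equals $\{\nu_V\}$ inside each $V$. It is a contour with halo $U$, and it surrounds $o$.
- $\ell'$ equals $\{1\}$ on the bonds touching $U$. Inside each $V$ it is $\ell$ with the labels 1 and $\nu_V$ exchanged. It is a $\Lambda$-labelling.

The pair $(\gamma,\ell')$ determines $\ell$, and $\psi_{k_0}=\nu_V$ on $V$. Compare the weight of $\ell$ in $Z(\xi)$ with the weight of $\ell'$ in $Z(\xi^{\psi_{k_0}})$. The factors of the sites outside $U$ coincide, and $D(\ell)=D(\gamma)+D(\ell')$. Hence the first weight is at most $w(\gamma)\exp(2s\sum_UG_i)$ times the second. Summing over $\ell'$ bounds the probability of obtaining $\gamma$. ∎

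### D. Internal noise

The ratio of partition functions in Lemma 1 measures how strongly the internal noise favours foreign patterns inside the contour. We exchange symbols only on whole blocks because, for $d\ge3$, the noise is weak on this scale.

We need one counting estimate. Since $U$ is connected, $\Gamma$ lies on a path from $o$ of length at most $CLn$. List at most $m$ sites of $\Gamma$, repetitions allowed, in the order of this path. Their successive displacements have total length at most $CLn$. So, over all contours of size $n$ surrounding $o$, the number of such lists is at most
$$(C+CLn/m)^{dm}.\tag{11}$$

**Lemma 2.** With probability at least $1-1/q$, every contour surrounding $o$ satisfies
$$\ln Z(\xi^{\psi_{k_0}})-\ln Z(\xi)\le CnL^{-1/4}.$$

*Proof. Increments.* Let $\varphi,\varphi'$ be fixed functions that differ at $N$ sites. Condition on $g$ and on all symbols except the $\xi_i^\nu$ with $i\in\Lambda$, $\varphi(i)\neq\varphi'(i)$ and $\nu\in\{1,\varphi(i),\varphi'(i)\}$. Then $\xi^\varphi$ and $\xi^{\varphi'}$ have the same conditional law.

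Changing one symbol inside $\Lambda$ changes $\ln Z$ by at most $z\ln(1+q^b)$. The bounded differences inequality [19], applied to the at most $3N$ free symbols, gives
$$\mathbb P\big(\ln Z(\xi^\varphi)-\ln Z(\xi^{\varphi'})>u\big)\le\exp\Big(-\frac{cu^2}{N\ln^2q}\Big).\tag{12}$$

*Approximation.* The function $\psi$ differs across at most $2dn$ nearest-neighbour pairs. In a cube of side $M$, join every two sites by changing the coordinates in order. Each nearest-neighbour pair is then used by at most $M^{d+1}$ ordered pairs of sites.

If $f$ sites of the cube differ from the most frequent value, at least $fM^d$ ordered pairs disagree. Hence $f$ is at most $M$ times the number of disagreeing nearest-neighbour pairs in the cube.

It follows that $\psi_k\ne\psi_{k+1}$ on at most $6dn2^k$ sites. These form at most $6dn2^{-k(d-1)}\le6dn4^{-k}$ dyadic cubes of side $2^k$. Since $\psi_k\equiv1$ for large $k$, this already holds whenever $4^k>6dn$.

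*Entropy.* Let $k\ge k_0$ and $4^k\le6dn$. The pair $(\psi_k,\psi_{k+1})$ is determined by the changes from $\psi_{j+1}$ to $\psi_j$ for all $j\ge k$. There are at most $m=\lfloor8dn4^{-k}\rfloor$ changed cubes.

The function $\psi$ is not constant on the parent of a changed cube, so this parent contains a site of $\Gamma$. We describe a change by such a site, the level $j$, the position within the parent, and the new label. The numbers $j-k$ have sum at most $Cm$, so the levels can be chosen in at most $C^m$ ways. By (11), the number of possible pairs $(\psi_k,\psi_{k+1})$ is at most
$$\exp\big(Cn4^{-k}(k+\ln q)\big).\tag{13}$$

*Summation.* Apply (12) to each pair with $u=n2^{-k/4}$. The failure probability is at most $\exp(-cn2^{-3k/2}/\ln^2q)$. Since $2^k\ge\ln^8q$, this absorbs the factor (13). Using $4^k\le6dn$, the total failure probability is at most
$$\sum_{n\ge L^2/(6d)}C\ln n\,\exp\big(-cn^{1/4}/\ln^2q\big)\le1/q.$$
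Outside this event, we sum the increments $n2^{-k/4}$ over $k\ge k_0$. ∎

### E. Storage capacity

It remains to sum the contour weights.

**Lemma 3.** Assume rule (3) with $\alpha\le1-\varepsilon$, or rule (2) with $\alpha\le q^{-\varepsilon}$. There is a constant $\lambda>0$ such that
$$\sum_\gamma e^{\lambda n}\,\mathbb E\min\{1,w(\gamma)\}\le q^{-c}.$$

*Proof for rule (3).* Choose $\lambda$ so that $y=e^\lambda(\alpha+t)\le1-\varepsilon/2$. A shape with $r$ rim sites has $n-r$ loose sites, and at least as many loose bonds. By (10) it contributes at most $(C\kappa)^ry^{n-r}$.

Fix a halo $U$ of $u$ blocks. At least $u/5^d$ of them are bad. A bad block either contains a rim site or consists of $L^d$ loose sites, and $y^{L^d}\le\kappa^{1/2}$. Hence
$$(C\kappa)^ry^{n-r}\le(C\kappa^{1/2})^r\,\kappa^{u/(2\cdot5^d)}.$$
The sum of $(C\kappa^{1/2})^r$ over all rim sets and records in $U$ is at most $(1+C\kappa^{1/2})^{L^du}\le2^u$. There are at most $C^u$ connected sets of $u$ blocks surrounding $o$. The sum over $u\ge1$ is therefore at most $q^{-c}$.

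*Proof for rule (2).* By (9),
$$\mathbb E\min\{1,w\}\le q^{-B/z}\min\{q^{2D/z-n_0},\,t^D\}\le q^{-B/z-c(n_0+|D|)}.$$
For the last step, use $t^D$ if $D\ge zn_0/4$, and the other term otherwise.

Fix the multiset of pieces and sum over their labels. By (7) and $\alpha\le q^{-\varepsilon}$, the result is at most $q^{-c(B+n_0+|D|)}$.

An impure site has $S_i=\emptyset$, or $|S_i|\ge2$, or a free end. Put $I=\sum_{i\in\Gamma}|S_i|$. Then (8) gives $n+I\le C(B+n_0+|D|)$, so each multiset of pieces contributes at most $e^{\lambda n}q^{-c(n+I)}$.

Fix $\Gamma$. Restrict each piece to its sites in $\Gamma$ and split it into connected *fragments*, remembering at each site which bonds belong to the piece. The multiset of fragments determines the pieces, because a bond at a pure site belongs to exactly one piece.

The numbers of sites of the fragments add up to $I$, and at most $C^v$ fragments with $v$ sites contain a given site. So the sum of $q^{-cI}$ over all multisets is at most
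$$\prod_{v\ge1}(1-q^{-cv})^{-nC^v}\le2^n.$$
By (11) there are at most $(CL)^{dn}$ sets $\Gamma$. The total is at most $\sum_{n\ge1}(CL^dq^{-c})^n$, which proves the claim. ∎

Now suppose $s\le(\ln q)^{-9d}$. The Gaussian maximum satisfies $\mathbb Ee^{2sG_i}\le\exp(Cs\sqrt{\ln q})$. Since $U$ has at most $(5L)^dn$ sites,
$$\mathbb E\exp\Big(2s\sum_{i\in U}G_i+CnL^{-1/4}\Big)\le e^{\lambda n}.$$
Insert Lemma 2 into Lemma 1, and use $\min\{1,wY\}\le Y\min\{1,w\}$ for $Y\ge1$. The thresholds are independent of $w(\gamma)$. Lemma 3 then gives $\mathbb E\,\pi_\Lambda^1(x_o\ne\xi_o^1)\le q^{-c}$, uniformly in $\Lambda$ and $o$.

To pass to infinite volume, shift the joint law of $(\xi,g,x)$ by a uniformly chosen site of $\Lambda$, and take a weak limit along growing cubes. The limit is translation invariant. Its conditional law given $(\xi,g)$ is almost surely a Gibbs state, since the local conditional probabilities are continuous functions of finitely many variables. By the ergodic theorem, the mean density of errors in this state is at most $q^{-c}$. We have proved the following.

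**Theorem 1.** Let $d\ge3$, fix $\mathcal N$, $b>2/z$ and $\varepsilon>0$, and let $0\le s\le(\ln q)^{-9d}$. Use either the logarithmic rule with $p\le(1-\varepsilon)p_*$, or the Hebb rule with $p\le q^{-\varepsilon}p_*$. For all sufficiently large $q$, all cubes $\Lambda$, all $i\in\Lambda$ and all $\mu$,
$$\mathbb E\,\pi_\Lambda^\mu(x_i\ne\xi_i^\mu)\le\delta:=q^{-c}.$$
Almost surely, every pattern has an infinite-volume Gibbs state in which the mean density of errors is at most $\delta$.

These $p$ states are distinct, since two patterns agree only on a fraction $1/q$ of the sites.

### F. Noise immunity

A pattern can also be selected without knowing its boundary values. Let $\zeta$ be a distorted copy of $\xi^\mu$: independently at each site, $\zeta_i=\xi_i^\mu$ with probability $m>0$, and otherwise $\zeta_i$ is uniform. Let $R(x)$ count the sites of $\Lambda$ with $x_i=\zeta_i$. We take any fixed boundary condition and add $hR(x)$ to the exponent in (4), where $0<h\le1$. In this subsection $o(\cdot)$ refers to growing $\Lambda$.

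Let $\mathcal A$ be the set of configurations with error fraction at most $\sqrt\delta$. By Theorem 1 and Markov's inequality, $\pi_\Lambda^\mu(\mathcal A)\ge1/2$ with probability at least $1-2\sqrt\delta$. Changing the boundary condition alters the exponent by $o(|\Lambda|)$. So on this event, before the field is added, $\mathcal A$ has probability $e^{-o(|\Lambda|)}$.

With probability tending to one, $R\ge(m-\sqrt\delta-o(1))|\Lambda|$ throughout $\mathcal A$. On the other hand, a fixed $x$ with error fraction above $u$ satisfies
$$\mathbb E_\zeta e^{hR(x)}\le\exp\big(h(1+h)(m(1-u)+1/q)|\Lambda|\big).$$
If $u>h+(\sqrt\delta+2/q)/m$, this exponent is smaller than $h(m-\sqrt\delta)|\Lambda|$ by a term proportional to $|\Lambda|$. By Markov's inequality, such configurations then have vanishing total probability in the field.

**Corollary.** Under the assumptions of Theorem 1, the expected error fraction in the field of the distorted copy has upper limit at most $h+(3\sqrt\delta+2/q)/m$ as $\Lambda$ grows.

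For example, when $q$ is large and $h$ is small, a copy with 99% noise restores almost the whole pattern at equilibrium.

## III. Other learning rules and overload

In this section $d\ge2$ and $s=0$. Thresholds chosen by the learning rule can be absorbed into $J$.

### A. Bounded couplings

Above $p_*$ there are exponentially many configurations which, bond by bond, look like a randomly chosen pattern. Bounded pair couplings cannot suppress them.

Let $Q$ be a cube of side $M\ge2$ and let $E$ be the set of bonds inside it. Put $J_Q=\sum_{e\in E}J_e$ and $Z_Q=\sum_xe^{J_Q(x)}$.

**Lemma 4.** Let $1\le\alpha\le C$ and $M\le(\ln q)^C$. With probability at least $1-q^{-c}$, simultaneously for all couplings with $|J_e|\le(\ln q)^C$,
$$\ln Z_Q\ge\frac1p\sum_\mu J_Q(\xi^\mu)+|E|\ln\alpha-o(1).$$

*Proof.* A *mosaic* is an injective map $\ell:E\to\{1,\dots,p\}$ such that, at every site, the patterns assigned to its bonds agree. It defines a configuration $x(\ell)$. The number $X$ of mosaics satisfies
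$$\mathbb EX=(1-o(1))\,p^{|E|}q^{|Q|-2|E|}\ge(1-o(1))\,\alpha^{|E|},$$
because $2|E|\le z|Q|$. Let $X_{e,\nu}$ count the mosaics with $\ell_e=\nu$. Its mean is $\mathbb EX/p$, and we now bound its second moment.

Take two independent uniform injective maps with $\ell_e=\ell'_e=\nu$. Let $t_i$ be the number of labels that both use at site $i$. Then $\mathbb EX_{e,\nu}^2/(\mathbb EX_{e,\nu})^2$ is the average of $\prod_iq^{(t_i-1)_+}$.

Let $F\ni e$ be the set of bonds on which the maps coincide. Let $F'$ be the set of bonds $f$ with $\ell'_f=\ell_{f'}$ for a different bond $f'$ touching $f$. If $F$ touches $v$ sites, then
$$\sum_i(t_i-1)_+\le2|F|-v+|F'|.$$
A given pair $(F,F')$ has probability at most $(1+q^{-c})\,p^{1-|F|}(2z/p)^{|F'|}$. Since $p\ge p_*\ge q^{3/2}$, the ratio of moments is at most
$$(1+q^{-c})\Big(1+\frac{2zq}p\Big)^{|E|}\sum_{F\ni e}p_*q^{-\partial F/z}.$$
A finite set of bonds is determined by its free ends. By (7), the last sum is therefore at most $(1+\kappa)^{z|Q|}$. So the ratio is at most $1+q^{-c}$.

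It follows that $\mathbb E\sum_\nu|X_{e,\nu}-\mathbb EX/p|\le q^{-c}\,\mathbb EX$ for each $e$. Hence, with probability at least $1-q^{-c}$, we have $X\ge(1-o(1))\alpha^{|E|}$, and in a uniformly chosen mosaic every $\ell_e$ is within $q^{-c}$ of uniform in total variation.

On the bond $e$, the configuration $x(\ell)$ equals pattern $\ell_e$. So the mean of $J_Q(x(\ell))$ is $p^{-1}\sum_\mu J_Q(\xi^\mu)+o(1)$.

At most $\prod_eT_e(x)$ mosaics give the same $x$. Since $\mathbb E\ln T_e(\xi^\mu)\le p/q^2$, the mean of $\sum_e\ln T_e(x(\ell))$ is $o(1)$ outside an event of probability $q^{-c}$. Thus $x(\ell)$ has entropy at least $|E|\ln\alpha-o(1)$. Finally, $\ln Z_Q$ is at least the entropy plus the mean of $J_Q$ under any distribution. ∎

Suppose that $p\ge(1+\varepsilon)p_*$ and $|J_e|\le K$, where $\ln q\le K\le(\ln q)^C$. We may assume $p=\lceil(1+\varepsilon)p_*\rceil$. Indeed, the error can be averaged over subsets of this size, and Lemma 4 allows $J$ to depend on the remaining patterns.

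Take $M=\lceil K^2\rceil$ and a cube $Q\subset\Lambda$ on which Lemma 4 holds. The marginal $\rho$ of $\pi_\Lambda^\mu$ on $Q$ satisfies
$$\ln\rho(x)\le J_Q(x)-\ln Z_Q+CKM^{d-1}.$$
Let $\delta_\mu$ be its mean error fraction, and let $H_2$ be the binary entropy. The entropy of $\rho$ is at most $|Q|(H_2(\delta_\mu)+\delta_\mu\ln q)$. Taking the $\rho$-mean of the last inequality gives
$$\ln Z_Q\le J_Q(\xi^\mu)+|Q|\big(H_2(\delta_\mu)+(2z+1)K\delta_\mu+o(1)\big).$$
Average over $\mu$ and compare with Lemma 4. The average $\bar\delta$ of the $\delta_\mu$ satisfies
$$H_2(\bar\delta)+(2z+1)K\bar\delta\ge\tfrac z2\ln(1+\varepsilon)-o(1).$$
Hence $\bar\delta\ge c/K$. Tiling $\Lambda$ by cubes of side $M$, we obtain:

**Theorem 2.** Let $d\ge2$ and $s=0$, and fix $\mathcal N$, $\varepsilon>0$ and $A\ge1$. Suppose $p\ge(1+\varepsilon)p_*$ and $\ln q\le K\le(\ln q)^A$. For large $q$, every learning rule with $|J_e|\le K$ has
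$$\liminf_\Lambda{\rm err}_\Lambda\ge c/K.$$

Rule (3) has couplings $O(\ln q)$. By Theorems 1 and 2, for $d\ge3$ the largest number of patterns that can be retained with couplings $O(\ln q)$ and error fraction $o(1/\ln q)$ is
$$p_c=(1+o(1))\,q^{2-2/z}.\tag{14}$$

### B. Overload of the logarithmic rule

Take rule (3) with $1+\varepsilon\le\alpha\le C$. Let $O$ count the sites of $\Lambda$ with $x_i=\xi_i^1$, and let $\langle\cdot\rangle$ denote the mean under $\pi_\Lambda^1$. We omit terms proportional to the surface of $\Lambda$.

Insert the factor $\alpha^O$ into (6) and average over the patterns. A site with $1\in S_i$ gains a factor at most $\alpha$, and any other site gains at most $1+\alpha/q$.

We repeat the summation that led to (10). A loose bond contributes at most $t+\alpha+\alpha^3/p=(1+o(1))\alpha$, which we divide equally between its two ends. A pure or loose site then contributes at most $(1+o(1))\alpha^{z/2}$, and a rim site at most $C\kappa$. Summing over rim sets and records gives
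$$\ln\mathbb E\big[Z\langle\alpha^O\rangle\big]\le|\Lambda|\big(\tfrac z2\ln\alpha+o(1)\big).$$

In the normalization (6) the couplings are $\ln(\eta+T_e)$. They are $O(\ln q)$, and they are non-negative on every pattern. Tile $\Lambda$ by cubes of side $\lceil\ln^2q\rceil$ and apply Lemma 4. The bonds between cubes and the exceptional cubes cost $o(1)$ per site, so
$$\mathbb E\ln Z\ge|\Lambda|\big(\tfrac z2\ln\alpha-o(1)\big).$$
By Jensen's inequality,
$$\ln\alpha\cdot\mathbb E\langle O\rangle\le\ln\mathbb E[Z\langle\alpha^O\rangle]-\mathbb E\ln Z\le o(1)|\Lambda|.$$

**Theorem 3.** Let $d\ge2$ and $s=0$, and use the logarithmic rule with $p/p_*\to\alpha_0\in(1,\infty)$. Then $\liminf_\Lambda{\rm err}_\Lambda\to1$ as $q\to\infty$.

For $d\ge3$, the limiting error of this rule thus jumps from 0 to 1 at $\alpha=1$.

### C. Couplings of arbitrary size

Suppose $p\ge q^\varepsilon p_*$. As before, we may assume that $\varepsilon<2/z$ and $p=\lceil q^\varepsilon p_*\rceil$. Fix a cube $Q$, independent of $q$, so large that the set $E^+$ of bonds touching it satisfies
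$$(2/z-\varepsilon)|E^+|<|Q|.$$

Say that $J$ *holds* pattern $\mu$ if $\xi^\mu$ is the unique maximizer of $\sum_{e\in E^+}J_e(x)$ among the configurations equal to $\xi^\mu$ outside $Q$. If it does not, then with $\pi_\Lambda^\mu$-probability at least $1/2$ there is an error on $Q$ or on a neighbour of $Q$.

Fix a set of $k=\lceil p/2\rceil$ patterns and their symbols outside $Q$. Suppose that two arrays of their symbols inside $Q$ give the same Hebb matrices on $E^+$, and that some $J$ holds all $k$ patterns of the first array. The sum of $\sum_{e\in E^+}J_e(\xi^\mu)$ over these patterns is the same for both arrays. Each term is uniquely maximized by the first array, so the arrays coincide.

The number of arrays that can be held is therefore at most the number of possible Hebb matrices,
$$\binom{q^2+k}{k}^{|E^+|}\le(Cq^2/p)^{k|E^+|}.$$
Hence the probability that some $J$ holds at least $k$ patterns is at most
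$$2^p\big(Cq^{(2/z-\varepsilon)|E^+|-|Q|}\big)^k\to0.$$
We apply this to disjoint translates of $Q$ together with its neighbours.

**Theorem 4.** Let $d\ge2$ and $s=0$, and fix $\mathcal N$ and $\varepsilon>0$. If $p\ge q^\varepsilon p_*$ and $q$ is large, every learning rule has $\liminf_\Lambda{\rm err}_\Lambda\ge c$, where $c>0$ does not depend on $q$ or on the rule.

## IV. Planar architectures

Let the neurons occupy $\mathbb Z^2$. We now allow bonds of any length, but assume that at most $C_0M$ bonds leave each square of side $M$. This describes a chip with a fixed density of neurons and a bounded number of wiring layers. Here $p$ and $q$ are fixed, $s>0$, and the learning rule satisfies $|J_e|\le K$ for some finite $K>0$.

Condition on the patterns and fix $\mu$. For a square $Q$ of side $M$, let $O$ count the sites of $Q$ with $x_i=\xi_i^\mu$. Let $Y_Q$ be the largest difference between the values of $\langle O\rangle/M^2$ under two boundary conditions. It depends only on the thresholds inside $Q$.

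The variable $u=M^{-1}\sum_{i\in Q}g_i(\xi_i^\mu)$ is standard Gaussian. Condition on the components of $g$ orthogonal to it. For a boundary condition $\tau$, let $f_\tau(u)$ be the logarithm of the partition function divided by $sM$. This function is convex, and $f_\tau'=\langle O\rangle/M^2\in[0,1]$. Any two such functions differ by at most $A=2KC_0/s$. If $f$ is one of them, convexity gives, for every $R>0$,
$$Y_Q\le f'(u+R)-f'(u-R)+4A/R.$$

Fix $\delta>0$ and put $R=8A/\delta$. The difference $f'(u+R)-f'(u-R)$ has integral at most $2R$. So $Y_Q>\delta$ only for $u$ in a set of length at most $4R/\delta$. Hence $\mathbb P(Y_Q\le\delta)\ge c_\delta>0$, uniformly in $Q$.

Let $y=\limsup_M\sup_Q\mathbb EY_Q$, the supremum being over squares of side $M$. Tile a large square by squares of a fixed large side. By the spatial Markov property, $Y_Q$ is at most the average of their independent variables $Y$, plus the uncovered fraction of $Q$. Thus $\mathbb P(Y_Q>y+\delta')\to0$ as $M\to\infty$, uniformly in $Q$, for each $\delta'>0$.

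If $y>\delta$, the two estimates give $y\le c_\delta\delta+(1-c_\delta)y$, which is impossible. So $y=0$.

In (5) we may therefore replace all $p$ boundary conditions by a single one. Any state of neuron $i$ agrees with at most $\max_a\#\{\mu:\xi_i^\mu=a\}$ patterns. The mean square of this maximum is at most $p+p^2/q$. This gives:

**Theorem 5.** For planar wiring as above, any bounded learning rule and any $s>0$, the equilibrium overlap with each pattern is asymptotically independent of the boundary condition, and
$$\liminf_\Lambda{\rm err}_\Lambda\ge1-\sqrt{1/p+1/q}.$$

## V. Conclusions

For large $q$, a vector-neuron memory of random patterns does not need long-range interconnections. In three dimensions, nearest neighbours support asymptotically $q^{5/3}$ retrieval phases, and a larger fixed neighbourhood brings the exponent as close to 2 as desired. Dimension three is the lowest in which such a memory with bounded couplings survives random thresholds.

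All these statements concern equilibrium. We have not estimated the time needed to reach it, and the values of $q$ required by the proofs are far above practical ones. For the ordinary Hebb rule, and for couplings of unrestricted size, we have determined the exponent of the capacity but not its constant.
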